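# Total variation limits for non-regular convex M-estimators and their generalised bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\theta_0\in\mathbb R^d$ be the unique minimiser of $Q(\theta)=Ef(\theta,X)$, where $f$ is convex in $\theta$. Assume that $Q$ is once differentiable at $\theta_0$, that the score is square integrable near $\theta_0$, and that its covariance $\Sigma$ at $\theta_0$ is nonsingular. We show that the M-estimator is asymptotically equivalent in total variation to the minimiser of $Q(\theta)+n^{-1/2}W^{\mathrm T}\theta$, where $W\sim\mathrm N(0,\Sigma)$. No Hessian, rate of convergence, limiting shape or entropy condition is required. The result holds for the exact minimiser, with ties broken at random, if $Q$ is differentiable near $\theta_0$ and the score has a uniform absolutely continuous component there. Otherwise it holds after a small random linear term is added to the criterion, and it can fail without this term. A joint version holds for bootstrap replicates whose weights have variance bounded away from zero and of order $o(n)$. It uses the linear term for exchangeable weights satisfying a Lindeberg-type condition, and does not need it for Gamma weights.

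*MSC:* primary 62E20; secondary 62G09; 62G20; 60F05

*Keywords:* Nonregular M estimates; Convex function; Total variation; Mixed discriminant; Bootstrap

## 1. Introduction

Consider i.i.d. observations $X,X_1,X_2,\dots$ and a loss $f(\theta,x)$ which is convex in $\theta\in\mathbb R^d$ and integrable for each $\theta$. Let $g(\theta,x)$ be a measurable subgradient, called the score. To allow for constraints and penalties, fix a proper lower semicontinuous convex function $R:\mathbb R^d\to(-\infty,\infty]$. The main case is $R=0$. Put

$$Q(\theta)=Ef(\theta,X)+R(\theta),\qquad Q_n(\theta)=\sum_{i=1}^nf(\theta,X_i)+nR(\theta).$$

The minimiser $\theta_0$ of $Q$ is estimated by minimising $Q_n$. Throughout, $d$ is fixed, $\Sigma=\operatorname{Var}g(\theta_0,X)$ and $W\sim\mathrm N(0,\Sigma)$.

A positive definite Hessian of $Q$ at $\theta_0$ gives asymptotic normality; see Haberman (1989), Niemiro (1992) and Hjort and Pollard (1993). Brunel (2025) treats constraints. Following Knight (1998a, b), Bose and Chatterjee (2001) replaced the Hessian by the assumption that, for some scalars $a_n$,

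$$n^{1/2}a_n\{Q(\theta_0+u/a_n)-Q(\theta_0)\}\to\Psi(u).\tag{1.1}$$

They obtained the limit $\arg\min_u\{\Psi(u)+W^{\mathrm T}u\}$ for the normed estimator, and the corresponding limits for randomly weighted minimisers.

Condition (1.1) is itself a regularity condition. A convex function need not have a limiting shape. Its curvature can also be of different orders in different directions, and then a scalar norming sees only the slowest ones. Radchenko (2008) handles mixed rates when the criterion has a suitable expansion at each rate. This leaves the basic question: what are the distributions of the estimator and of its bootstrap replicates when no local form is assumed for $Q$?

For $d=1$, the distribution function of the estimator is determined by the sign of a sum of scores, as in Smirnov (1952). For $d\ge2$ there is no such identity. The usual substitute, going back to Huber (1967), is stochastic equicontinuity of the empirical score, and convexity does not provide it. Empirical subdifferentials need not even converge uniformly (Tian and Royset, 2025), and an empirical minimiser may be far from stationary for $Q$ (Areces et al., 2026a). Areces et al. (2026b) showed that at a randomly tilted, regularised minimiser, $Q$ has a subgradient of order $(d/n)^{1/2}$. That result gives an order of magnitude, whereas our aim is the distribution.

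Define the nonrandom map

$$T(v)=\arg\min_\theta\{Q(\theta)+v^{\mathrm T}\theta\}.$$

Suppose that $\theta_0$ is unique, $Ef$ has a first derivative at $\theta_0$, the score has second moments nearby, and $\Sigma$ is nonsingular. We prove that

$$\sup_{C\text{ Borel}}\big|P(\theta_n\in C)-P(T(n^{-1/2}W)\in C)\big|\to0.\tag{1.2}$$

Here $\theta_n$ can be an exact minimiser of $Q_n$ if, near $\theta_0$, $Ef$ is differentiable and the score has a uniform absolutely continuous component. Otherwise $\theta_n$ minimises $Q_n$ plus a normal linear term of size $o(n^{1/2})$, which may grow arbitrarily slowly. Since (1.2) covers all Borel sets, it applies to every norming and every function of the estimator at once. It reduces their limit theory to the study of the deterministic map $T$.

We also show that the estimator and its bootstrap replicates are jointly approximated by $T(n^{-1/2}W)$ and $T(n^{-1/2}(W+\sigma_nW_k))$. Here $\sigma_n^2$ is the variance of the weights and the $W_k$ are independent copies of $W$. At this level of generality the choice of weights matters. When $R=0$, the Gamma weights in the simulation of Bose and Chatterjee need no tilt, whereas the approximation can fail for Efron's weights without one.

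The proof starts from a change of variables formula for the density of a minimiser, of the kind used by Skovgaard (1990) and Almudevar et al. (2000). The tilt is the objective perturbation of Chaudhuri et al. (2011), which Areces et al. (2026b) applied to nonsmooth losses. Convexity makes the Jacobian in this formula a sum of nonnegative terms, each involving at most $d$ observations. The other observations enter only through their scores at a *fixed* $\theta$, so no empirical process has to be controlled. This is analogous to the sum over basic solutions in Bassett and Koenker (1978).

Section 2 proves (1.2) together with a representation of $\partial Q(\theta_n)$. Section 3 deals with the bootstrap. Section 4 contains examples, including two which show that the tilt cannot be dropped in general. We do not obtain rates of convergence.

## 2. Asymptotic distribution of convex M estimates

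We write $\mathcal L(Y)$ for the law of $Y$, and $\|\mu-\nu\|=\sup_C|\mu(C)-\nu(C)|$. The closed ball of radius $r$ about $\theta_0$ is $U(r)$.

**Assumption A.** (i) $Q$ has a unique minimiser $\theta_0$, and $f(\cdot,X)$ is almost surely differentiable at $\theta_0$.

(ii) $E|g(\theta,X)|^2<\infty$ for all $\theta$ near $\theta_0$, and $\Sigma$ is nonsingular.

**Remark 1.** The difference between the right and left partial derivatives of a convex function is nonnegative. Hence $f(\cdot,X)$ is almost surely differentiable at a given point if and only if $Ef$ is differentiable there. For $R=0$, this holds at $\theta_0$ under (1.1) with finite $\Psi$. The individual losses may have kinks.

Let $\zeta$ be a standard normal vector independent of the data, and let $\tau_n\ge0$. Define

$$\theta_n=\arg\min_\theta\{Q_n(\theta)+\tau_n\zeta^{\mathrm T}\theta\}.$$

If $\tau_n=0$, ties are broken by minimising $\zeta^{\mathrm T}\theta$ among the minimisers of $Q_n$.

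**Assumption B.** $\tau_n=o(n^{1/2})$, and at least one of the following holds.

(i) $\tau_n\to\infty$.

(ii) There are $c\in(0,1)$ and an integer $l\geq 1$ with the following property. For each $\theta$ near $\theta_0$, $f(\cdot,X)$ is almost surely differentiable at $\theta$, and the law of $\sum_{i\le l}g(\theta,X_i)$ dominates a measure of mass $c$ whose Lebesgue density is at most $1/c$.

**Remark 2.** Finite convex conjugates are differentiable almost everywhere. Thus $T(v)$ exists for all small $v$ and is unique for almost every such $v$. Likewise, $\theta_n$ is well defined with probability tending to one. On the exceptional sets, minimisers are given an arbitrary fixed value.

Let $V_n=n^{-1/2}\sum_{i\le n}\{g(\theta_0,X_i)-Eg(\theta_0,X)\}$.

**Theorem 2.1.** *Under Assumptions A and B,*

$$\|\mathcal L(\theta_n)-\mathcal L(T(n^{-1/2}W))\|\to0,\tag{2.1}$$

$$\operatorname{dist}\big(-V_n,\;n^{1/2}\partial Q(\theta_n)\big)\xrightarrow{\mathrm P}0.\tag{2.2}$$

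If $Q$ is finite and differentiable near $\theta_0$, then $\nabla Q(T(v))=-v$ for small $v$, and the theorem gives

$$n^{1/2}\nabla Q(\theta_n)=-V_n+\mathrm o_{\mathrm P}(1),\qquad \|\mathcal L(n^{1/2}\nabla Q(\theta_n))-\mathrm N(0,\Sigma)\|\to0.\tag{2.3}$$

So the fixed transformation $\nabla Q$ makes the estimator root-$n$ normal, however nonregular the problem is. The first relation is the conclusion of Huber (1967, Theorem 3), without his growth and oscillation bounds.

Under Assumption A of Bose and Chatterjee, $a_n\{T(n^{-1/2}w)-\theta_0\}$ tends to $\arg\min_u\{\Psi(u)+w^{\mathrm T}u\}$ for almost every $w$, and their limit is recovered. Relation (2.1) also covers events that weak convergence misses, such as the event that a given set of constraints is active.

We prepare for the proof with three lemmas. The first is standard convex analysis. The other two are array versions of classical local limit theorems; compare Stone (1965) and Prokhorov (1952).

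**Lemma 2.1.** *Let $C_h$ and $C$ be proper lower semicontinuous convex functions. Suppose that $C_h\to C$ pointwise, and that $\liminf C_h(\theta_h)\ge C(\theta)$ whenever $\theta_h\to\theta$. Then:*

(a) *$\liminf\min_KC_h\ge\min_KC$ for compact $K$;*

(b) *if $C$ has a unique minimiser, the minimisers of $C_h$ converge to it;*

(c) *$\operatorname{dist}(v,\partial C(\theta))\le\liminf\operatorname{dist}(v,\partial C_h(\theta_h))$ whenever $\theta_h\to\theta$.*

**Proof.** Part (a) follows by compactness. For (b), apply (a) to spheres about the minimiser and use convexity. For (c), pass to the limit in the subgradient inequality along a convergent sequence of subgradients. □

**Lemma 2.2.** *For each $n$, let the $Y_i$ be finitely many independent centred vectors in $\mathbb R^p$, with $\sum\operatorname{Var}Y_i\to\Lambda$ nonsingular. Let $0<\epsilon_n\to0$, and suppose that $\sum E|Y_i|^21(|Y_i|>\eta\epsilon_n)\to0$ for every $\eta>0$. If $\zeta$ is an independent standard normal vector, then $\sum Y_i+\epsilon_n\zeta$ converges to $\mathrm N(0,\Lambda)$ in total variation.*

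**Proof.** Choose $b_n=o(\epsilon_n)$ with $\sum E|Y_i|^21(|Y_i|>b_n)\to0$. Let $\psi_i$ be the characteristic function of $Y_i$, let $Y_i'$ be an independent copy of $Y_i$, and put

$$\nu(t)^2=\sum(1-|\psi_i(t)|^2)=2\sum E\sin^2\{t^{\mathrm T}(Y_i-Y_i')/2\}.$$

Then $\prod|\psi_i|\le e^{-\nu^2/2}$, and $\nu(s-t)\le\nu(s)+\nu(t)$ by Minkowski's inequality. Restricting the expectations to $|Y_i|,|Y_i'|\le b_n$ gives $\nu(t)\ge c_1|t|$ for $|t|\le1/(2b_n)$ and large $n$, with $c_1>0$ fixed.

Tile $\mathbb R^p$ by congruent cubes of diameter $1/(2b_n)$, one of them centred at $0$. On the central cube, Lindeberg's theorem and dominated convergence give $L^1$ convergence of the characteristic function of $\sum Y_i+\epsilon_n\zeta$.

On any other cube $C$, let $t_C$ minimise $\nu$. Then $c_1|t-t_C|\le\nu(t-t_C)\le2\nu(t)$ on $C$, so $\int_Ce^{-\nu^2/2}$ is bounded by a constant. These cubes together contribute at most a constant times $\sum_C\max_{t\in C}e^{-\epsilon_n^2|t|^2/2}$, which tends to zero because $\epsilon_n/b_n\to\infty$. Fourier inversion and Scheffé's lemma finish the proof. □

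**Lemma 2.3.** *Let $Y_1,\dots,Y_k$ be i.i.d. in $\mathbb R^d$ with a law depending on $k$. Suppose that $|Y_1|^2$ is uniformly integrable, that $\operatorname{Var}Y_1\to\Lambda$ nonsingular, and that $\mathcal L(Y_1)$ dominates a measure $\mu_1$ of fixed mass $c\in(0,1)$ with density at most $1/c$. Then $k^{-1/2}\sum(Y_i-EY_i)$ converges to $\mathrm N(0,\Lambda)$ in total variation.*

**Proof.** Write $\mathcal L(Y_1)=\mu_1+\mu_2$, with Fourier transform $\psi=\hat\mu_1+\hat\mu_2$. There are fixed $\delta,c_1>0$ such that $|\psi(t)|\le e^{-c_1|t|^2}$ for $|t|\le\delta$ and large $k$.

Some fixed cube has $\mu_1$-mass at least $c/2$. For small $\eta$, the part of this cube where $\cos(t^{\mathrm T}y-a)>1-\eta$ has volume at most $c^2/4$, for all $|t|>\delta$ and all real $a$. Hence $|\hat\mu_1(t)|\le c-\eta c/4$ for $|t|>\delta$, and for these $t$,

$$|\psi^k-\hat\mu_2^k|\le k(1-\eta c/4)^{k-1}|\hat\mu_1|.$$

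Also $\int|\hat\mu_1|^2\le(2\pi)^d$ and $|\hat\mu_2|^k\le(1-c)^k$. After centring and scaling, $\psi^k-\hat\mu_2^k$ therefore converges in $L^2$ to the normal characteristic function. By Plancherel's theorem, the law of the normed sum dominates a measure whose density converges to the normal density in $L^2$, and so in $L^1$ on every ball. The claim follows. □

The main step concerns triangular arrays in $\mathbb R^p$. The dimension $p$, the point $\theta_0\in\mathbb R^p$ and a nonsingular covariance matrix $\Gamma$ are fixed. Everything else may depend on $n$.

Let $F_0$ be a nonrandom lower semicontinuous convex function whose domain is bounded and contains $\theta_0$. Let $(F_i,g_i)$, $1\le i\le n$, be independent pairs, where $F_i$ is a finite, pointwise integrable, random convex function and $g_i$ is a square integrable random vector. Let $\xi$ be an independent, centred, nonsingular normal vector, and let $Z\sim\mathrm N(0,\Gamma)$. Put

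$$M=\sum_{i=0}^nEF_i,\qquad V=\sum_{i=1}^n(g_i-Eg_i),$$

$$\hat\theta=\arg\min\Big\{\sum_{i=0}^nF_i(\theta)+\xi^{\mathrm T}\theta\Big\},\qquad\tilde\theta=\arg\min\{M(\theta)+Z^{\mathrm T}\theta\}.$$

Both minimisers exist and are almost surely unique. Given $r>0$, let $\omega_i$ be the Lipschitz constant of $F_i(\theta)-g_i^{\mathrm T}\theta$ on $U(2r)$. For a probability density $\pi$ on $U(2r)$, let $Y_i(\pi)$ be $\int\nabla F_i\,\pi$ minus its expectation.

**Proposition 2.1.** *Suppose that:*

(a) *$r^{-1}\min_{|\theta-\theta_0|=r}\{M(\theta)-M(\theta_0)\}\to\infty$;*

(b) *$\operatorname{Var}V\to\Gamma$, $\operatorname{Var}\xi\to0$, $\sum E\omega_i^2\to0$, and $\sum E|g_i|^21(|g_i|>\eta)\to0$ for every $\eta>0$;*

(c) *for some $h_n^*>0$, the sum $\sum_{i\in J}Y_i(\pi)+2^{-1/2}\xi$ converges to $\mathrm N(0,\Gamma/2)$ in total variation, for every sequence of densities $\pi$ on $U(2r)$ whose supports have diameter at most $h_n^*$, and every sequence of index sets $J$ with $\sum_{i\in J}\operatorname{Var}g_i\to\Gamma/2$.*

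*Then*

$$\Delta:=\|\mathcal L(\hat\theta)-\mathcal L(\tilde\theta)\|+E\min\{1,\operatorname{dist}(-V,\partial M(\hat\theta))\}\to0.$$

**Proof.** We construct a measure of mass $1-o(1)$ which lies below both laws.

(i) *Smoothing.* Let $\rho_h$ be an even $C^\infty$ density supported in $\{|\theta|\le h\}$. Replace $F_i$ by $F_i*\rho_h$ for $i\ge1$. Replace $F_0$ by $F_{0h}*\rho_h+h|\theta|^2$, where

$$F_{0h}(\theta)=\min_v\{F_0(v)+|\theta-v|^2/(2h)\}.$$

The convex functions $F_{0h}$ increase to $F_0$ as $h\downarrow0$. Their gradients are $h^{-1}$-Lipschitz, so $0\le F_{0h}*\rho_h-F_{0h}\le h/2$. For fixed $n$, Lemma 2.1 therefore applies to the smoothed versions of both criteria.

Total variation distance is lower semicontinuous under weak convergence. With Fatou's lemma, this gives $\Delta\le\liminf_{h\to0}\Delta_h$, where $\Delta_h$ refers to the smoothed problem. Choose $h=h_n<\min(r,h_n^*/2)$ so small that $\Delta\le\Delta_h+1/n$ and (a) still holds.

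From now on we work with the smoothed problem. All $F_i$ are $C^\infty$, and $F_0$ is strongly convex. By convexity, the original $F_i$, $i\geq 1$, are locally bounded by integrable variables, so we may differentiate under expectations. On $U=U(r)$ we have $|\nabla F_i-g_i|\le\omega_i$. For $\theta\in U$, the vectors $Y_i(\theta):=\nabla F_i(\theta)-E\nabla F_i(\theta)$ are of the form covered by (c).

(ii) *Truncation.* The variables $G_i=|g_i|+\omega_i$ satisfy the last condition in (b). Hence there is $b=b_n\to0$ with

$$\beta:=\sum EG_i1(G_i>b)\to0.$$

In particular, $EG_i\le b+\beta$. Let $\chi_0=1$ and $\chi_i=1(G_i\le b)$, and put

$$m_i=E\chi_iF_i,\qquad\bar M=\sum_{i=0}^nm_i,\qquad A_i=\nabla^2m_i,\qquad A=\nabla^2\bar M.$$

Then $\nabla^2M-A$ is positive semidefinite, and $|\nabla M-\nabla\bar M|\le\beta$ on $U$.

The map $\nabla\bar M$ is a diffeomorphism of $\mathbb R^p$. For $y$ in a fixed ball and large $n$, (a) shows that $\bar M(\theta)-y^{\mathrm T}\theta$ is larger on the boundary of $U$ than at $\theta_0$. Thus $\nabla\bar M(U)$ eventually contains every fixed ball.

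(iii) *Expansion of the determinant.* The mixed discriminant $D$ is the symmetric $p$-linear form on symmetric $p\times p$ matrices with $D(A,\dots,A)=\det A$; see Bapat (1989). It is nonnegative on positive semidefinite arguments, because

$$D(v_1v_1^{\mathrm T},\dots,v_pv_p^{\mathrm T})=\det(v_1,\dots,v_p)^2/p!.$$

Call $I=(i_1,\dots,i_p)\in\{0,\dots,n\}^p$ *simple* if no nonzero index is repeated, and put

$$O(\theta)=\sum_{I\text{ simple}}D(A_{i_1},\dots,A_{i_p}).$$

Clearly $0\le O\le\det A$. We claim that, for each fixed $\kappa$,

$$\int_{\{|\nabla\bar M|\le\kappa\}}(\det A-O)\,d\theta\to0.\tag{2.4}$$

This is trivial for $p=1$. For $p\ge2$, a tuple which is not simple has two positions with the same nonzero index, so

$$\det A-O\le\binom p2\sum_{i=1}^nD(A_i,A_i,A,\dots,A).\tag{2.5}$$

Fix $i\geq1$. Use the coordinate $y=\nabla\bar M(\theta)$, and set $u(y)=\nabla m_i(\theta)-E\chi_ig_i$. Then $|u|\le L_i:=E\omega_i$ on $\nabla\bar M(U)$. The Jacobian matrix of $u$ is $A_iA^{-1}$, and

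$$\det(\mathrm{Id}+sA_iA^{-1})=1+se_1+s^2e_2+\cdots,$$

where $e_1\ge0$ and $e_2=\binom p2D(A_i,A_i,A,\dots,A)/\det A\geq 0$.

For $0\le s\le1$, the functions $\bar M+sm_i$ are strongly convex, uniformly in $s$. Hence $y\mapsto y+su(y)$ is a diffeomorphism, and the inverse images of a compact set are bounded uniformly in $s$. For smooth compactly supported $\phi$,

$$\int\phi(y+su(y))\det(\mathrm{Id}+sA_iA^{-1})\,dy=\int\phi(y)\,dy.$$

Comparing the Taylor coefficients of $s$ and $s^2$ gives

$$\int\phi e_1=-\int u^{\mathrm T}\nabla\phi,\qquad\int\phi e_2=-\int(u^{\mathrm T}\nabla\phi)e_1-\frac12\int u^{\mathrm T}(\nabla^2\phi)u.$$

Fix smooth compactly supported functions $\phi\ge1(|y|\le\kappa)$ and $\phi_1\ge|\nabla\phi|$. For large $n$ their supports lie in $\nabla\bar M(U)$. Since $e_1\ge0$, the second identity for $\phi$ and the first for $\phi_1$ give

$$\int\phi e_2\le L_i\int\phi_1e_1+\frac{L_i^2}2\int|\nabla^2\phi|\le L_i^2\int\Big(|\nabla\phi_1|+\frac12|\nabla^2\phi|\Big).$$

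Now $dy=\det A\,d\theta$ and $\sum L_i^2\to0$. Summing over $i$ and using (2.5) proves (2.4).

(iv) *The remaining observations.* Partition $\{1,\dots,n\}$ into $J_1$ and $J_2$ so that $\sum_{i\in J_j}\operatorname{Var}g_i\to\Gamma/2$. Such a partition exists: since $\max_iE|g_i|^2\to0$, assigning the indices by fair coin tosses works with high probability. Deleting at most $p$ indices does not affect these limits.

Fix $\delta>0$. For $\theta\in U$ and simple $I$, put

$$S_j=\sum_{i\in J_j\setminus I}Y_i(\theta),\qquad\mathcal E_j=\Big\{\Big|S_j-\sum_{i\in J_j\setminus I}(g_i-Eg_i)\Big|\le\delta\Big\}.$$

By Chebyshev's inequality, $P(\mathcal E_j^c)\le\delta^{-2}\sum E\omega_i^2\to0$.

Let $\gamma,\gamma_1,\varphi,\varphi_1$ be the densities of $\xi$, $2^{-1/2}\xi$, $Z$ and $2^{-1/2}Z$. By (c), the function $q_j(y)=E\,1(\mathcal E_j)\gamma_1(y-S_j)$ tends to $\varphi_1$ in $L^1$. This is uniform in $\theta$ and $I$, because (c) holds along every sequence. Since $\varphi_1$ is bounded,

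$$q_1*q_2\ge\min(q_1,\varphi_1)*\min(q_2,\varphi_1)\ge\varphi-o(1).$$

By independence and symmetry of the normal densities, this says that

$$E\,1(\mathcal E_1\cap\mathcal E_2)\,\gamma(y+S_1+S_2)\ge\varphi(y)-o(1),\tag{2.6}$$

uniformly in $y\in\mathbb R^p$, $\theta\in U$ and $I$.

(v) *A common lower bound.* Write $H_i=\nabla^2F_i$ and $\mathcal E(\theta)=\{|\sum_{i\geq1}Y_i(\theta)-V|\le3\delta\}$. The point $\hat\theta$ solves

$$\nabla M(\theta)+\sum_{i\ge1}Y_i(\theta)=-\xi.\tag{2.7}$$

Change variables from $\xi$ to $\hat\theta$, given the data. The measure $C\mapsto P(\hat\theta\in C,\ \mathcal E(\hat\theta))$ then has the density

$$\lambda(\theta)=E\Big[1(\mathcal E(\theta))\,\gamma\Big(\nabla M(\theta)+\sum_{i\ge1}Y_i(\theta)\Big)\sum_{I}D(H_{i_1},\dots,H_{i_p})\Big].$$

All terms are nonnegative. Keep only the simple $I$, and multiply each term by $\prod_{i\in I}\chi_i$.

When this product is $1$, both $|Y_i(\theta)|$ and $|g_i-Eg_i|$ are at most $2b+\beta$, for $\theta\in U$ and nonzero $i\in I$. Then $\mathcal E_1\cap\mathcal E_2$ implies $\mathcal E(\theta)$ for large $n$, and

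$$\nabla M(\theta)+\sum_{0\ne i\in I}Y_i(\theta)=\nabla\bar M(\theta)+o(1)$$

uniformly. Condition on the pairs indexed by $I$ and apply (2.6). Multilinearity and independence give

$$ED(\chi_{i_1}H_{i_1},\dots,\chi_{i_p}H_{i_p})=D(A_{i_1},\dots,A_{i_p}).$$

As $\varphi$ is uniformly continuous, there are constants $\eta_n\to0$ such that

$$\lambda(\theta)\ge\{\varphi(\nabla\bar M(\theta))-\eta_n\}\,O(\theta),\qquad\theta\in U.\tag{2.8}$$

The density of $\tilde\theta$ is $\varphi(\nabla M)\det\nabla^2M$. It satisfies the same lower bound, after enlarging $\eta_n$ if necessary, because $\det\nabla^2M\ge\det A\ge O$.

For large $n$, the set $\{|\nabla\bar M|\le\kappa\}$ lies in $U$. By (2.4) and the substitution $y=\nabla\bar M$, the integral of the right side of (2.8) over this set tends to $P(|Z|\le\kappa)$. Since $\kappa$ is arbitrary, $\|\mathcal L(\hat\theta)-\mathcal L(\tilde\theta)\|\to0$ and $P(\mathcal E(\hat\theta))\to1$.

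On $\mathcal E(\hat\theta)$, equation (2.7) gives $|\nabla M(\hat\theta)+V|\le3\delta+|\xi|$. Since $\delta$ is arbitrary, $\Delta\to0$. □

**Proof of Theorem 2.1.** Let $\omega(r,x)$ be the Lipschitz constant on $U(r)$ of the convex function

$$f(\theta,x)-f(\theta_0,x)-g(\theta_0,x)^{\mathrm T}(\theta-\theta_0).$$

This function lies between $0$ and $\{g(\theta,x)-g(\theta_0,x)\}^{\mathrm T}(\theta-\theta_0)$. Its maximum over a small cube is attained at a vertex, and so is square integrable. Therefore $E\omega(2r_0,X)^2<\infty$ for some $r_0>0$.

By A(i) and Rockafellar (1970, Corollary 24.5.1), $\omega(r,X)\downarrow0$ almost surely as $r\downarrow0$. Hence $E\omega(r,X)^2\to0$. Let $G(X)$ be the sum of $|g(\theta_0,X)|+\omega(2r_0,X)$ and its expectation. Then $EG(X)^2<\infty$.

(i) *Reduction to a bounded domain.* The minimum of $Q$ on any sphere about $\theta_0$ exceeds $Q(\theta_0)$. By the law of large numbers and convexity, $n^{-1}\sum f(\cdot,X_i)\to Ef$ uniformly on compact sets. Since $\tau_n/n\to0$, imposing the constraint $\theta\in U(r_0)$ changes $\theta_n$, $\partial Q(\theta_n)$ and $T(n^{-1/2}W)$ only with probability $o(1)$. We include this constraint in $R$.

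(ii) *Reduction to $\tau_n>0$.* Fix $n$, and let $\theta^\tau$ be the estimator with tilt $\tau$. Comparing criteria gives

$$0\le Q_n(\theta^\tau)-Q_n(\theta^0)\le\tau\zeta^{\mathrm T}(\theta^0-\theta^\tau).$$

Hence $\theta^{1/j}\to\theta^0$ almost surely as $j\to\infty$. By the semicontinuity argument in step (i) of the proposition, any $\tau_n=0$ can be replaced by a sufficiently small number in $(0,1]$.

(iii) *Application of the proposition.* Take

$$F_0=n^{1/2}R,\quad F_i=n^{-1/2}f(\cdot,X_i),\quad g_i=n^{-1/2}g(\theta_0,X_i),\quad\xi=n^{-1/2}\tau_n\zeta.$$

Then $M=n^{1/2}Q$ and $\Gamma=\Sigma$. Conditions (a) and (b) hold if $r\to0$ slowly enough. In (c) we have $|J|/n\to1/2$, $n\operatorname{Var}Y_i(\pi)\to\Sigma$ and $|Y_i(\pi)|\le n^{-1/2}G(X_i)$. Under B(i), condition (c) follows from Lemma 2.2.

Under B(ii), the map $\theta\mapsto g(\theta,X)$ is $L^1$-continuous near $\theta_0$, and so uniformly continuous on a small ball. For vectors $S,S'$ independent of $\xi$,

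$$\|\mathcal L(S+2^{-1/2}\xi)-\mathcal L(S'+2^{-1/2}\xi)\|\le n^{1/2}\tau_n^{-1}E|S-S'|.$$

Thus, if $h_n^*$ is small enough, we may replace $Y_i(\pi)$ in (c) by $n^{-1/2}\{g(\theta',X_i)-Eg(\theta',X)\}$ at a cost of at most $1/n$. Here $\theta'$ is any point in the support of $\pi$. Now apply Lemma 2.3 to blocks of $l$ scores. The leftover scores and $\xi$ form an independent $\mathrm o_{\mathrm P}(1)$ term, which does not affect convergence in total variation to a nonsingular normal law.

So (c) holds in both cases, and the proposition gives (2.1) and (2.2). □

## 3. Bootstrap asymptotics of convex M estimates

Let $w_{n1},\dots,w_{nn}$ be nonnegative exchangeable weights and let $\zeta_{\mathrm B}$ be standard normal. The weights, $\zeta_{\mathrm B}$, $\zeta$ and the data are independent. With the same rule for ties as before, define

$$\theta_{n\mathrm B}=\arg\min_\theta\Big\{\sum_{i=1}^nw_{ni}f(\theta,X_i)+nR(\theta)+\tau_{n\mathrm B}\zeta_{\mathrm B}^{\mathrm T}\theta\Big\}.$$

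Replicates $\theta_{n\mathrm B}^1,\theta_{n\mathrm B}^2,\dots$ use the same data and independent copies of the weights and of $\zeta_{\mathrm B}$. We write $P_{\mathrm B}$ for probability given the data and $\zeta$.

**Assumption C.** There are constants $\sigma_n$ with $\inf_n\sigma_n>0$ and $\sigma_n^2=o(n)$ for which one of the following holds.

(i) $\tau_{n\mathrm B}=\sigma_n\tau_n$, and

$$\sum_iw_{ni}=n,\qquad\frac1{n\sigma_n^2}\sum_i(w_{ni}-1)^2\xrightarrow{\mathrm P}1,\qquad\max_iw_{ni}=\mathrm o_{\mathrm P}(\sigma_n\tau_n).$$

(ii) $R=0$, $\tau_{n\mathrm B}=0$, and the weights are i.i.d. Gamma variables with mean $1$ and variance $\sigma_n^2$.

Condition (i) forces $\tau_n\to\infty$. Its last requirement can be met with $\tau_n=o(n^{1/2})$ whenever $\max_iw_{ni}=\mathrm o_{\mathrm P}(\sigma_nn^{1/2})$. This covers Efron's weights, half-sampling, and the $m$ out of $n$ bootstrap with $m\le n$ and $m\to\infty$. In (ii) the replicates are exact minimisers, and $\sigma_n=1$ is the Bayesian bootstrap.

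Let $W_1,W_2,\dots$ be independent copies of $W$, and write $T_n(w)=T(n^{-1/2}w)$.

**Theorem 3.1.** *Under Assumptions A, B and C, for every fixed $K$,*

$$\big\|\mathcal L(\theta_n,\theta_{n\mathrm B}^1,\dots,\theta_{n\mathrm B}^K)-\mathcal L\big(T_n(W),T_n(W+\sigma_nW_1),\dots,T_n(W+\sigma_nW_K)\big)\big\|\to0.$$

We record two consequences before giving the proof. The suprema are over nonrandom Borel sets.

**Corollary 3.1.** *Suppose that Assumptions A, B and C hold.*

(a) *If $Q$ is finite and differentiable near $\theta_0$, then*

$$\sup_CE\Big|P_{\mathrm B}\big[n^{1/2}\sigma_n^{-1}\{\nabla Q(\theta_{n\mathrm B})-\nabla Q(\theta_n)\}\in C\big]-P\big[n^{1/2}\nabla Q(\theta_n)\in C\big]\Big|\to0.$$

(b) *If $\sigma_n\to\infty$ and $m=\lfloor n/\sigma_n^2\rfloor$, then*

$$\sup_CE\big|P_{\mathrm B}(\theta_{n\mathrm B}\in C)-P(\theta_m\in C)\big|\to0.$$

*If, in addition, $D_n(\theta_n-\theta_0)$ has a limit law for nonsingular matrices $D_n$ with $D_mD_n^{-1}\to0$, then the bootstrap law of $D_m(\theta_{n\mathrm B}-\theta_n)$ converges weakly to that law, in probability.*

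**Proof.** Take $K=2$. In (a), the two transformed replicates converge in total variation to $(-W_1,-W_2)$. In (b), the pair $(m/n)^{1/2}(W+\sigma_nW_k)$, $k=1,2$, converges in total variation to $(W_1,W_2)$.

By Theorem 2.1, in each case the two replicates of the statistic are asymptotically independent copies of the target, in total variation. Let $B_k$ be the event in question for replicate $k$, and let $a$ be its target probability. Then

$$E\{P_{\mathrm B}(B_1)-a\}^2=P(B_1\cap B_2)-2aP(B_1)+a^2\to0$$

uniformly in $C$. The last assertion follows because $D_m(\theta_n-\theta_0)\xrightarrow{\mathrm P}0$. □

Part (a) locates the inconsistency that Bose and Chatterjee found for bounded $\sigma_n$. Resampling is correct on the scale of $\nabla Q$, and the error arises in passing back through $T$. Since $\nabla Q$ is unknown, this is not by itself a method of inference. Part (b) shows that all schemes in Assumption C with the same $\sigma_n\to\infty$ behave like fresh samples of size $n/\sigma_n^2$, whether or not a limit law exists.

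**Proof of Theorem 3.1.** For $\theta\in U(2r_0)$, Chebyshev's inequality and $\sigma_n^2=o(n)$ give

$$n^{-1}\sum w_{ni}\{f(\theta,X_i)-f(\theta_0,X_i)\}\xrightarrow{\mathrm P}E\{f(\theta,X)-f(\theta_0,X)\}.$$

Under C(i) we apply the inequality conditionally on the weights. By convexity, the convergence is uniform on $U(r_0)$. As in the proof of Theorem 2.1, we may therefore restrict all minimisations to $U(r_0)$, and replace zero tilts by sufficiently small positive ones. Passing to a subsequence, we may also assume that $\sigma_n^{-1}\to s<\infty$.

We treat all the minimisations as one problem in $\vartheta=(\vartheta_0,\dots,\vartheta_K)\in\mathbb R^{(K+1)d}$, centred at $(\theta_0,\dots,\theta_0)$. Put

$$c_i=(c_{i0},\dots,c_{iK})=n^{-1/2}(1,w_{ni}^1/\sigma_n,\dots,w_{ni}^K/\sigma_n),$$

$$F_i(\vartheta)=\sum_{k=0}^Kc_{ik}f(\vartheta_k,X_i),\qquad g_i=c_i\otimes g(\theta_0,X_i),$$

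$$F_0(\vartheta)=n^{1/2}R(\vartheta_0)+n^{1/2}\sigma_n^{-1}\sum_{k=1}^KR(\vartheta_k).$$

The blocks of $\xi$ are $n^{-1/2}\tau_n\zeta$ and $n^{-1/2}\sigma_n^{-1}\tau_{n\mathrm B}\zeta_{\mathrm B}^k$. Let $\Gamma$ be the covariance of $(W,sW+W_1,\dots,sW+W_K)$, which is nonsingular.

We apply Proposition 2.1 conditionally on the weights under C(i), and unconditionally under C(ii). In both cases

$$M(\vartheta)=n^{1/2}Q(\vartheta_0)+n^{1/2}\sigma_n^{-1}\sum_{k=1}^KQ(\vartheta_k),$$

so (a) holds if $r\to0$ slowly enough. Also $\omega_i\le|c_i|\,\omega(2r,X_i)$. Replacing $s$ by $\sigma_n^{-1}$ changes $\mathrm N(0,\Gamma)$ by $o(1)$ in total variation. The theorem thus follows once (b) and (c) are verified.

(i) *Exchangeable weights.* For $k\ne k'$, consider

$$(n\sigma_n^2)^{-1}\sum_i(w_{ni}^k-1)(w_{ni}^{k'}-1).$$

Given $w_n^{k'}$ and the order statistics of $w_n^k$, this permutation statistic has mean zero and variance $\mathrm O_{\mathrm P}(1/n)$. It follows that $(\sum_ic_ic_i^{\mathrm T})\otimes\Sigma\to\Gamma$ in probability. Moreover, $\max_i|c_i|=\mathrm o_{\mathrm P}(n^{-1/2}\tau_n)$.

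Along a further subsequence both statements hold almost surely. Given the weights, (b) is then immediate. Condition (c) follows from Lemma 2.2, since $|Y_i(\pi)|\le|c_i|G(X_i)$ and $\xi$ is $n^{-1/2}\tau_n$ times a standard normal vector. The approximating law does not depend on the weights, so we may average over them.

(ii) *Gamma weights.* Here $Eg(\theta_0,X)=0$, because originally $R=0$. Therefore $\operatorname{Var}V=nE(c_1c_1^{\mathrm T})\otimes\Sigma\to\Gamma$. The variable $a=n^{1/2}|c_1|$ is independent of $G=G(X_1)$, with $Ea^2=O(1)$ and $Ea^4=O(\sigma_n^2)=o(n)$. For any $\kappa,\eta>0$,

$$Ea^2G^21(aG>\eta n^{1/2})\le Ea^2\,EG^21(G>\kappa)+\frac{\kappa^4Ea^4}{\eta^2n}.\tag{3.1}$$

So the left side tends to zero, and (b) holds.

For (c), let $\pi_k$ be the $k$th block marginal of $\pi$, and put $y_k(x)=\int\nabla f(\theta,x)\pi_k(\theta)\,d\theta$. Then $|y_k|\le G$ and $y_k(X)\to g(\theta_0,X)$ in $L^2$. Let $S_0,\dots,S_K$ be the blocks of the sum in (c), and note that $|J|/n\to1/2$. With $h_n^*$ chosen as in the proof of Theorem 2.1, $S_0$ converges to $\mathrm N(0,\Sigma/2)$ in total variation. For $k\ge1$,

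$$S_k=B_k+sS_0+\mathrm o_{\mathrm P}(1),\qquad B_k=n^{-1/2}\sigma_n^{-1}\sum_{i\in J}(w_{ni}^k-1)y_k(X_i).$$

Both $S_0$ and the remainder depend only on the data and $\xi$. Given these, the $B_k$ are independent. It is therefore enough to show that the conditional law of each $B_k$ converges to $\mathrm N(0,\Sigma/2)$ in total variation, in probability.

The conditional covariance $n^{-1}\sum_{i\in J}y_k(X_i)y_k(X_i)^{\mathrm T}$ tends to $\Sigma/2$ in probability, and (3.1) gives the conditional Lindeberg condition. This yields weak convergence. The conditional characteristic function has modulus

$$\prod_{i\in J}\{1+n^{-1}\sigma_n^2(t^{\mathrm T}y_k(X_i))^2\}^{-1/(2\sigma_n^2)}.$$

There are constants $\alpha,\kappa>0$ such that, with probability tending to one,

$$\min_{|e|=1}n^{-1}\sum_{i\in J}(e^{\mathrm T}y_k(X_i))^2\ge3\alpha,\qquad n^{-1}\sum_iG(X_i)^21(G(X_i)>\kappa)\le\alpha.$$

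Then, for every unit vector $e$, at least $\alpha n/\kappa^2$ indices in $J$ satisfy $(e^{\mathrm T}y_k(X_i))^2\ge\alpha$. With $m=n/\sigma_n^2\to\infty$, the modulus is at most

$$(1+\alpha|t|^2/m)^{-\alpha m/(2\kappa^2)}.$$

This bound decreases in $m$ and is integrable for large $m$. Dominated convergence along subsequences, Fourier inversion and Scheffé's lemma give (c). □

## 4. Examples

The first two examples apply Theorem 2.1. The last two show what can go wrong without Assumption B.

**Example 1.** In least absolute deviation regression, $X=(y,x)$ and $f(\theta,X)=|y-x^{\mathrm T}\theta|-|y|$. Suppose that $Exx^{\mathrm T}$ is finite and nonsingular. Suppose also that the conditional distribution function $F(\cdot\mid x)$ of $y$ is continuous, with unique median $x^{\mathrm T}\theta_0$. It may otherwise depend on $x$ in any way, and it need not have a density. Then Assumption A holds, with

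$$\Sigma=Exx^{\mathrm T},\qquad\nabla Q(\theta)=E\,x\{2F(x^{\mathrm T}\theta\mid x)-1\}.$$

Suppose that $x$ has a Lebesgue density $q$ on $\mathbb R^d$, and choose $\kappa$ with $P(q(x)\le\kappa)>0$. Restricted to this event, the law of the score $\pm x$ has density at most $2\kappa$. So B(ii) holds, and (2.1) and (2.3) apply to the exact minimiser. With an intercept or discrete regressors, they apply under B(i).

**Example 2.** Let $h$ be a $C^2$ function with $|h''|\le2$ and $h(t)=t^6\sin(1/t)$ near $0$. For $\theta=(t,y)$ and $X=(u,v)$, let

$$f(\theta,X)=(t-u)^2+|y-v-h(t)|.$$

This is a maximum of two convex functions. Let $u$ have mean $0$ and variance $1$. Let $v$ be independent of $u$, with $2P(v\le z)-1=\operatorname{sgn}(z)|z|^{1/6}$ for $|z|\le1$. Then Assumption A holds with $\theta_0=0$ and $\Sigma=\operatorname{diag}(4,1)$. For small $z=(z_1,z_2)$, the point $T(z)=(t,y)$ satisfies

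$$t=-z_1/2+O(|z|^5),\qquad y=h(t)-\operatorname{sgn}(z_2)z_2^6.$$

Write $\theta_n=(t_n,y_n)$. Under B(i), Theorem 2.1 and the Riemann–Lebesgue lemma give

$$(n^{1/2}t_n,\;n^3y_n)\overset{\mathscr D}{\Rightarrow}\big(Z_1,\;Z_1^6\sin\Theta+\operatorname{sgn}(Z_2)Z_2^6\big).$$

Here $Z_1,Z_2$ are standard normal, $\Theta$ is uniform on $[0,2\pi]$, and all three are independent. So a limit law exists under matrix norming, although the rescaled maps $T_n$ do not converge.

**Example 3.** The growth condition in B(i) is sharp. Let $f(\theta,X)=(\theta-X)^2/2$, where $X$ is a nondegenerate Bernoulli variable. Then $n\theta_n=\sum X_i-\tau_n\zeta$, so

$$Ee^{2\pi\mathrm in\theta_n}=e^{-2\pi^2\tau_n^2},\qquad\text{whereas}\qquad Ee^{2\pi\mathrm inT_n(W)}\to0.$$

Thus (2.1) requires $\tau_n\to\infty$.

**Example 4.** In Example 3 the representation (2.2) remains true without a tilt. In two dimensions it too can fail, by an arbitrarily large margin. We use an oscillating kink, a device found in Tian and Royset (2025); see also Areces et al. (2026a). The point here is that Assumption A holds and that every minimiser is affected.

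**Proposition 4.1.** *Let $0<\varepsilon_n\to0$. There is a problem with $d=2$ and $R=0$, satisfying Assumption A and with $Q$ differentiable everywhere, in which*

$$P\big(|\nabla Q(\theta)|\ge\varepsilon_n\text{ for every minimiser }\theta\text{ of }Q_n\big)\to1.$$

*The same is true of the minimisers of the untilted criterion in Efron's bootstrap.*

**Proof.** Take probabilities $p_1\ge p_2\ge\dots>0$ whose tails $q_n=\sum_{j>n}p_j$ decrease so slowly that $q_n^2/\max(\varepsilon_n,n^{-1/2})\to\infty$. Take $a_1,a_2,\ldots\in[0,1]$ linearly independent over the rationals. Let $X=(u,v)$, where $P(u=a_j)=p_j$ and $v$ is independent and uniform on $[-1,1]$.

Each possible value $t$ of $\bar u_n-Eu$ determines the set $S(t)$ of distinct sample values of $u$. This set has at most $n$ elements, so $P(u\notin S(t))\ge q_n$.

Choose finite sets $L_n\subset\{0<|t|\le n^{-1/4}\}$ of such possible values. By discreteness and the central limit theorem, we can arrange that $L_n$ contains both $\bar u_n-Eu$ and its bootstrap version with probability tending to one. The union $L$ of these sets can accumulate only at $0$. For $t\in L$, let $n(t)$ be the first $n$ with $t\in L_n$, and put $k(t)=\lfloor-\log_2q_{n(t)}\rfloor$. Each value of $k(t)$ is taken only finitely often, and $2^{-k(t)}\ge q_n$ for $t\in L_n$.

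Choose smooth functions $\beta_t$, $t\in L$, which equal $1$ near $t$ and have disjoint compact supports not containing $0$. Put

$$b_k(z,u)=\sum_{t:\,k(t)=k}\beta_t(z)\,1(u\notin S(t)).$$

Take $\eta_k\in(0,1]$ with $2\eta_k|\partial^2b_k/\partial z^2|\le1$ for all $z$ and $u$. For $\theta=(z,y)$, define

$$f(\theta,X)=2(z-u+Eu)^2+\sum_{k\ge0}2^{-k}\,\big|y-\eta_kv+2\eta_kb_k(z,u)\big|.$$

Each absolute value becomes convex when $z^2/2$ is added to it, so $f-z^2$ is convex. Since $v$ is continuous, $Q$ is differentiable everywhere. With $\ell(y)=E\operatorname{sgn}(y-v)=\max\{-1,\min(1,y)\}$,

$$\frac{\partial Q}{\partial y}(z,y)=\sum_k2^{-k}E\,\ell\big(y/\eta_k+2b_k(z,u)\big).$$

The score at $0$ is $(-4(u-Eu),-2\operatorname{sgn}v)$. It has mean zero and nonsingular covariance, and the scores near $0$ are bounded. As $Q-z^2$ is convex, every minimiser of $Q$ has $z=0$. On that line, $\partial Q/\partial y$ vanishes only at $y=0$. Thus Assumption A holds with $\theta_0=0$.

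Suppose now that $t=\bar u_n-Eu\in L_n$. For $z$ near $t$, we have $b_k(z,u_i)=0$ for all $i$ and $k$. By convexity, the minimisers of $Q_n$ are therefore exactly the points $(t,y)$ at which $y$ minimises

$$\sum_i\sum_k2^{-k}|y-\eta_kv_i|.$$

The empirical distribution function of the $v_i$ has uniform error $\mathrm O_{\mathrm P}(n^{-1/2})$. Hence, uniformly over these minimisers,

$$\sum_k2^{-k}\ell(y/\eta_k)=\mathrm O_{\mathrm P}(n^{-1/2}).$$

All terms have the same sign, so $\ell(y/\eta_{k(t)})=\mathrm O_{\mathrm P}(n^{-1/2}/q_n)=\mathrm o_{\mathrm P}(1)$. Consequently

$$\frac{\partial Q}{\partial y}(t,y)=\mathrm O_{\mathrm P}(n^{-1/2})+2^{-k(t)}P(u\notin S(t))\{1-\mathrm o_{\mathrm P}(1)\}\ge q_n^2\{1-\mathrm o_{\mathrm P}(1)\},$$

where the probability refers to a fresh observation $u$.

A bootstrap sample also contains at most $n$ distinct values, and its empirical distribution function has the same order of error. The same argument therefore applies to it. □

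In this problem, any tilt with $\tau_n\to\infty$ and $\tau_n=o(n^{1/2})$ restores (2.3). Moreover, by Theorem 3.1, $n^{1/2}\nabla Q(\theta_{n\mathrm B})$ converges in law to $\mathrm N(0,2\Sigma)$ for the untilted Bayesian bootstrap. For Efron's bootstrap it diverges, although the two sets of weights have the same mean and the same limiting variance.
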